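# The diameter of the polytope of Markov equivalence classes of directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based causal discovery is a linear optimization problem over the characteristic imset polytope, whose vertices are the Markov equivalence classes of directed acyclic graphs (DAGs) on $p$ nodes. Standard greedy algorithms walk along edges of this polytope, so it is natural to ask how far apart two classes can be and which pairs of classes form edges. The best known bound on the diameter is linear in $p$, and only special families of edges have been described. In this paper, we show that the diameter is at most four for every $p$, and exactly four for every $p\ge 6$. A walk of length at most four can be constructed in $O(p^2)$ time. For sparse DAGs with at most $d$ parents per node, we show that the diameter has order $\log p/\log d$, uniformly over $2\le d\le p-1$. Finally, we show that deciding whether two classes form an edge is coNP-complete for every fixed $d\ge2$. Thus the edges have no efficiently verifiable characterization unless NP = coNP.

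## 1. Introduction

A directed acyclic graph (DAG) describes conditional independence relations among random variables. Several DAGs may describe the same relations, and in general only their common Markov equivalence class can be learned from observational data. Score-based methods therefore look for the class that maximizes a criterion such as BIC. They usually do so by moving repeatedly from one class to another, as in greedy equivalence search [1].

Studený, Vomlel and Hemmecke [13] showed that the classes are the vertices of a polytope on which the usual scores are affine functions. In the coordinates introduced in [4, 11], it is called the characteristic imset polytope. Its edges give a canonical set of moves, because a class that cannot be improved along an edge is a global optimum. Linusson, Restadh and Solus [6] showed that the moves of several standard algorithms are edges of this polytope.

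Two basic questions about these moves have remained open. The first concerns the diameter, which is the number of moves needed to connect two classes in the worst case. Restadh [9] studied this question and proved the upper bound $2p-2$ for DAGs on $p$ nodes. To our knowledge, no sublinear bound is known. The second question, raised in [12, 13], asks for a graphical characterization of the edges.

In this paper, we determine the diameter exactly for all $p\ge6$: it equals four. We also determine its order of growth under every bound $d\ge2$ on the number of parents. For the second question, we prove that recognizing edges is coNP-hard, even when each node has at most two parents.

### 1.1. Markov equivalence classes and characteristic imsets

We say *nodes* and *arcs* for DAGs, and *vertices* and *edges* for polytopes. All DAGs have the same node set $V$, with $|V|=p$. The parent set of $v$ in $G$ is $\mathrm{pa}_G(v)$. A *source* has no parents and a *sink* has no children. The *skeleton* is the underlying undirected graph. A *v-structure* is a configuration $a\to v\leftarrow b$ with $a$ and $b$ nonadjacent. We write $G\equiv H$ for Markov equivalence, and abbreviate sets such as $\{a,b,v\}$ to $abv$.

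**Definition 1 (Characteristic imset [11]).** A node $v\in S$ is the *cap* of $S$ in $G$ if $S\setminus v\subseteq \mathrm{pa}_G(v)$. A set has at most one cap, since two would form a directed cycle. The *characteristic imset* of $G$ is the zero-one vector that records which nonempty sets have a cap:

$$
c_G(S)=\sum_{v\in S}\mathbf 1\{S\setminus v\subseteq \mathrm{pa}_G(v)\},\qquad \emptyset\ne S\subseteq V. \tag{1.1}
$$

The value $c_G(S)$ depends only on the subgraph induced by $S$. Singletons always have a cap, and these constant coordinates are often omitted. A pair has a cap if and only if its nodes are adjacent. A triple has a cap if and only if it is a triangle or a v-structure.

**Lemma 1 (Verma and Pearl [14]; Studený, Hemmecke and Lindner [11]).** *For DAGs $G$ and $H$, the following are equivalent: (i) $G\equiv H$; (ii) they have the same skeleton and v-structures; (iii) $c_G=c_H$; (iv) $c_G(S)=c_H(S)$ whenever $|S|\le3$.*

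Equivalent DAGs have the same number of sources, since (1.1) gives

$$
\sum_{S\ne\emptyset}(-1)^{|S|-1}c_G(S)=\sum_{v\in V}\ \sum_{T\subseteq\mathrm{pa}_G(v)}(-1)^{|T|}=|\{v:\mathrm{pa}_G(v)=\emptyset\}|. \tag{1.2}
$$

### 1.2. Edge walks on characteristic imset polytopes

**Definition 2 (The polytopes).** The polytope $\mathrm{CIM}_p$ is the convex hull of all vectors $c_G$. The polytope $\mathrm{CIM}_{p,d}$ is the convex hull of those $c_G$ for which each node of $G$ has at most $d$ parents. Two nonequivalent DAGs are *neighbors* if their imsets span an edge of $\mathrm{CIM}_p$. The *diameter* of a polytope is the largest distance between two vertices in its edge graph.

Every $c_G$ is a vertex, because it is a zero-one vector. The polytope $\mathrm{CIM}_{p,d}$ is the face of $\mathrm{CIM}_p$ on which $c(S)=0$ for all $|S|>d+1$. Hence the notion of neighbor is the same in both polytopes, although distances may differ.

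Classes that differ by the deletion of one arc are neighbors [13]. Further families of edges were found in [5, 6, 9], including all edges of the faces given by a fixed tree skeleton [5]. If an order of the nodes is fixed, the corresponding imsets span a product of simplices [15]. Facets are studied in [3], and degree-bounded versions of the polytope in [2].

There are classical precedents for our results. Traveling salesman polytopes have bounded diameter [7, 10], although their edges are hard to recognize [8]. We also use a standard device of that literature: a pair of vertices is tested by examining the convex representations of its midpoint.

In Section 2, we put this test in a probabilistic form and derive its consequences for parent sets. In Section 3, we construct walks of length at most four. Section 4 treats sparse DAGs and the recognition of edges. The proofs are given in the Appendix.

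## 2. Neighbors of Markov equivalence classes

We first give a criterion for two classes to be neighbors. We then state four lemmas that connect it with the graphs themselves.

### 2.1. A criterion based on mixtures

**Definition 3 (Mixture).** Let $G\not\equiv H$. A *mixture* for $(G,H)$ is a random DAG $X$ such that $\mathbb E\,c_X=(c_G+c_H)/2$.

We always discard outcomes of probability zero. Thus two nested events of equal probability coincide, and two disjoint events of probability $1/2$ are complementary.

**Proposition 1 (Properties of mixtures).** *Let $G\not\equiv H$, and let $F$ be the smallest face containing $c_G$ and $c_H$.*

1. *Every mixture has $c_X\in F$, and some mixture gives positive probability to every vertex of $F$. Hence $G$ and $H$ are neighbors if and only if every outcome of every mixture is equivalent to $G$ or to $H$.*
2. *If $c_G(S)=c_H(S)$, then $c_X(S)$ always equals this common value.*
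3. *If $c_X(S)=c_G(S)$ on an event of probability $1/2$, then $c_X(S)=c_H(S)$ on its complement.*

*In particular, $G$ and $H$ are neighbors if every mixture is equivalent to one of them on an event of probability $1/2$.*

### 2.2. Consequences for parent sets

The first lemma divides a mixture into two halves by means of one large parent set.

**Lemma 2.** *Suppose that $z$ is the cap of $T$ in $G$, where $|T|\ge3$, and that*

$$
c_H(T)=c_G(T\setminus z)=c_H(T\setminus z)=0 .
$$

*Then every mixture for $(G,H)$ has an event of probability $1/2$ on which $c_X(S)=c_H(S)$ for all $S$ with $z\in S\subseteq T$.*

Call a nonempty set $Q$ *loose* in an undirected graph $\Gamma$ if each node of $Q$ is nonadjacent to some other node of $Q$. A union of loose sets is loose.

**Lemma 3.** *Let $Q$ be loose in $\Gamma$, and let $v\notin Q$. If the skeleton of a DAG $D$ is contained in $\Gamma$, then $c_D(Q\cup v)=1$ if and only if $Q\subseteq\mathrm{pa}_D(v)$. If $\Gamma$ contains the skeletons of $G$ and $H$, then every mixture for $(G,H)$ satisfies*

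$$
\mathbb P\big(Q\subseteq\mathrm{pa}_X(v)\big)=\tfrac12\mathbf 1\{Q\subseteq\mathrm{pa}_G(v)\}+\tfrac12\mathbf 1\{Q\subseteq\mathrm{pa}_H(v)\}. \tag{2.1}
$$

The next lemma is known [6, 13]. We include a short proof in the Appendix.

**Lemma 4.** *Deleting one arc from a DAG gives a neighbor of that DAG.*

The last lemma limits what a single move can do. It is used for our lower bounds.

**Lemma 5.** *Let $H$ be a neighbor of $G$.*

1. *For some connected component $C$ of $G$, the DAG $H$ is equivalent to the DAG with the parent sets of $H$ on $C$ and those of $G$ elsewhere.*
2. *If the skeleton of $G$ is a disjoint union of cliques, then $H$ is equivalent to a DAG obtained from an acyclic orientation of this skeleton by changing one parent set.*

## 3. A walk of length at most four between any two classes

### 3.1. Construction of the walk

The walk passes through two kinds of DAGs. The first kind is reached from any class in at most one move.

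**Definition 4 (Pyramid).** A DAG is a *pyramid with apex $z$* if $z$ is the cap of $V$ and $V\setminus z$ has no cap.

**Proposition 2.** *For $p\ge3$, every DAG is a pyramid or a neighbor of a pyramid.*

DAGs of the second kind are determined, or almost determined, by the imset coordinates that contain one particular node. This makes them neighbors of many pyramids at once.

**Definition 5 (Three connectors).** For distinct nodes $z,w,a$, define the following DAGs.

- $\mathrm{Star}(z)$ has the arcs $z\to b$ for all $b\ne z$.
- $\mathrm{Book}(z,w)$ has the arc $z\to w$ and the arcs $z\to b\leftarrow w$ for all $b\notin\{z,w\}$.
- $\mathrm{Hook}(z,w,a)$ has the arcs $w\to z\leftarrow a$ and the arcs $z\to b\leftarrow w$ for all $b\notin\{z,w,a\}$.

By Lemma 1, $\mathrm{Book}(z,w)\equiv\mathrm{Book}(w,z)$.

**Proposition 3.** *Let $p\ge4$, and let $G$ be a pyramid with apex $t$. Then $G$ is a neighbor of:*

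- *(a) $\mathrm{Star}(z)$, if $t=z$;*
- *(b) $\mathrm{Book}(z,w)$, if $t=z$ and $w$ is adjacent in $G$ to all other nodes;*
- *(c) $\mathrm{Hook}(z,w,a)$, if $t=w$, or if $t=z$ and $w,a$ are nonadjacent in $G$.*

*Consequently, any two pyramids have a common neighbor.*

Propositions 2 and 3 give a walk of length at most four. Our main result states that this length is optimal.

**Theorem 1 (The diameter of $\mathrm{CIM}_p$).** *For every $p$, we have $\operatorname{diam}(\mathrm{CIM}_p)\le4$. Equality holds for every $p\ge6$.*

Two disjoint triangles, together with $p-6$ isolated nodes, are at distance four from the empty graph. We prove Propositions 2 and 3 and Theorem 1 in Appendix A.2.

### 3.2. Algorithm

The proofs give the following procedure for $p\ge4$.

> **Algorithm 1: A walk between the classes of $G$ and $H$.**
>
> **Step A.** Construct a pyramid $G'$ from $G$.
> - If $G$ is a pyramid, set $G'=G$.
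> - If $V$ has no cap, choose $z$ such that $V\setminus z$ has no cap. Delete the arcs at $z$, and make all other nodes parents of $z$.
> - Otherwise, let $z$ be the cap of $V$ and $y$ the cap of $V\setminus z$. Delete one arc into $y$.
>
> Construct $H'$ from $H$ in the same way. Let $z$ and $w$ be the apexes of $G'$ and $H'$.
>
> **Step B.** Choose $K$ by the first rule that applies.
> - If $z=w$, take $\mathrm{Star}(z)$.
> - If some $a\ne w$ is nonadjacent to $w$ in $G'$, take $\mathrm{Hook}(z,w,a)$.
> - If some $a\ne z$ is nonadjacent to $z$ in $H'$, take $\mathrm{Hook}(w,z,a)$.
> - Otherwise, take $\mathrm{Book}(z,w)$.
>
> **Return** $G,G',K,H',H$, omitting consecutive repetitions.

The caps needed in Step A are found by inspecting the nodes with at least $p-2$ parents. The algorithm never forms an imset, and it takes $O(p^2)$ time.

## 4. Markov equivalence classes with sparsity constraints

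A pyramid has a node with $p-1$ parents, whereas structure learning is often restricted to small parent sets. We now study walks that respect such a restriction, and the problem of recognizing their moves.

### 4.1. The diameter of $\mathrm{CIM}_{p,d}$

For $d=1$, the diameter is at least $p-1$. Indeed, a component $C$ then has $|C|-1$ arcs, and its nodes can receive at most $|C|$ arcs. By Lemma 5(1), a move adds at most one to the number of arcs. Allowing a second parent changes the order of growth.

**Theorem 2 (The diameter for sparse DAGs).** *For all $2\le d\le p-1$,*

$$
\frac{\log p}{\log(d+1)}\ \le\ \operatorname{diam}(\mathrm{CIM}_{p,d})\ \le\ 16\,\frac{\log p}{\log d}+20 .
$$

Thus the diameter is $\Theta(\log p/\log d)$. It stays bounded as $p$ grows if and only if $d\ge p^{\varepsilon}$ for some fixed $\varepsilon>0$.

For the upper bound, we grow a tree inside the current DAG. A single move reverses all arcs of the tree, and every two moves add a level. Once the tree is complete, no room remains for the original arcs. The proof is in Appendix A.3.

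### 4.2. The complexity of recognizing edges

**Theorem 3 (Recognition of edges).** *For every fixed $d\ge2$, it is coNP-complete to decide whether two given DAGs with at most $d$ parents per node are neighbors. Hardness holds even if each node has at most two parents and at most five adjacent nodes.*

In particular, computing distances in $\mathrm{CIM}_p$ is NP-hard under Turing reductions, although they never exceed four.

Theorem 3 also limits the possible answers to the characterization problem of [12, 13]. Suppose that some collection of graphical moves produced exactly the edges, and that each move had a description of polynomial size that could be checked in polynomial time. Then the recognition problem would be in NP, and NP would equal coNP. We prove Theorem 3 in Appendix A.4.

## 5. Conclusions and discussions

We have shown that four edges of the characteristic imset polytope suffice to connect any two Markov equivalence classes, and that four are sometimes necessary when $p\ge6$. With at most $d\ge2$ parents per node, the required number has order $\log p/\log d$. The full set of edges is hard to recognize, but the few families in Section 3 already give the optimal diameter.

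A short walk need not improve a given score at each step. For example, fix a matching of size $\lfloor p/2\rfloor$, and give weight $1$ to each matched pair that is adjacent and weight $-p$ to every other adjacent pair. An improving walk from the empty graph stays among the subgraphs of the matching. These form a face that is a cube, so the walk needs $\lfloor p/2\rfloor$ moves to reach the optimum.

Several smaller questions remain. For $p\le5$ we give only the upper bound in Theorem 1, and the constants in Theorem 2 do not match. Without a bound on the number of parents, we have proved that recognizing edges is coNP-hard, but not that it belongs to coNP.

## Appendix: Preliminary results and proofs of Theorems 1–3

We prove the results of Section 2 in Appendix A.1, and then prove the three theorems in turn.

### A.1. Preliminary results

**Proof of Proposition 1.** The face $F$ is also the smallest face containing the midpoint of $c_G$ and $c_H$. Every convex representation of the midpoint therefore uses only points of $F$. The midpoint lies in the relative interior of $F$, so it has a representation with positive weight on every vertex of $F$. This proves (1).

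A zero-one variable with mean zero or one is constant, which proves (2). In (3), the conditional mean of $c_X(S)$ on the complement is $c_H(S)$, and the same observation applies. The last assertion follows from (1), (3) and Lemma 1. ∎

**Proof of Lemma 2.** The event $\{c_X(T)=1\}$ has probability $1/2$. A cap of $T$ other than $z$ would also be a cap of $T\setminus z$, which Proposition 1(2) excludes. Hence $z$ is the cap of $T$ on this event, and there $c_X(S)=1=c_G(S)$ whenever $z\in S\subseteq T$. By Proposition 1(3), the complement of the event has the required property. ∎

**Proof of Lemma 3.** A cap is adjacent to all other nodes of its set, so only $v$ can be the cap of $Q\cup v$. By Proposition 1(2), the skeleton of $X$ is contained in $\Gamma$. Taking the expectation of $c_X(Q\cup v)$ gives (2.1). ∎

**Proof of Lemma 4.** Let $H$ be obtained from $G$ by deleting $x\to y$, and put $P=\mathrm{pa}_H(y)$. Among sets with at most three nodes, the imsets differ exactly at $xy$ and at $xyt$ for $t\in P$. On these sets, $c_G=1$ and $c_H=0$.

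Let $X$ be a mixture and let $t\in P$. By Proposition 1(2), $t$ is adjacent to $y$ in $X$, and $t$ is adjacent to $x$ in $X$ if and only if it is so in $G$. If $t$ and $x$ are adjacent, then $c_X(xy)\le c_X(xyt)$, because a triangle has a cap. If they are not, then $c_X(xyt)=1$ requires $x\to y\leftarrow t$, so $c_X(xyt)\le c_X(xy)$.

Both variables have mean $1/2$, so they are equal in either case. By Lemma 1, $X\equiv G$ on the event $\{c_X(xy)=1\}$, which has probability $1/2$. ∎

**Proof of Lemma 5.** For $U\subseteq V$, let $G_U$ be the directed graph with the parent sets of $H$ on $U$ and those of $G$ elsewhere. Suppose that $U_1,\dots,U_k$ partition $V$, and that all $G_{U_i}$ and $G_{V\setminus U_i}$ are acyclic.

By (1.1), a fair choice between $G_{U_i}$ and $G_{V\setminus U_i}$ is a mixture. Hence each $G_{U_i}$ is equivalent to $G$ or to $H$. Equation (1.1) also gives

$$
\sum_i (c_{G_{U_i}}-c_G)=c_H-c_G\ne0 .
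$$

Therefore $G_{U_i}\equiv H$ for some $i$.

For (1), use the partition into components of $G$. If $U$ is a union of components, then $G_U$ has no arc from $U$ to $V\setminus U$. A directed cycle would thus lie within one of these two sets, and would be a cycle of $H$ or of $G$. So $G_U$ is acyclic.

For (2), replace $G$ by the equivalent DAG whose cliques are oriented along a topological order of $H$. Every $G_U$ respects this order, so we can use the partition into single nodes. ∎

### A.2. Proof of Theorem 1

We first prove the two propositions that give the upper bound.

**Proof of Proposition 2.** Suppose first that $V$ has no cap in $G$. If $V\setminus z$ has a cap $v$, then $\mathrm{pa}_G(v)=V\setminus\{v,z\}$. Such a node $v$ determines $z$, and it is one of the last two nodes in a fixed topological order. Since $p\ge3$, we can therefore choose $z$ such that $V\setminus z$ has no cap.

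Form $G'$ by deleting the arcs at $z$ and making all other nodes parents of $z$. Then $G'$ is a pyramid. Apply Lemma 2 to $(G',G)$ with $T=V$. On an event of probability $1/2$, we have $c_X(S)=c_G(S)$ for all $S$ containing $z$. The same equality holds for all other $S$ by Proposition 1(2). Hence $G$ and $G'$ are neighbors.

Now suppose that $V$ has a cap $z$. If $G$ is not a pyramid, then $V\setminus z$ has a cap $y$. Choose $x\notin\{y,z\}$ and delete $x\to y$. The node $y$ is no longer a cap of $V\setminus z$. No other node is a cap of this set, because $y$ has no child in it. The result is a pyramid, and it is a neighbor of $G$ by Lemma 4. ∎

**Proof of Proposition 3.** Let $K$ be the connector in question. Each node of $K$ has at most two parents, and at most one parent other than $t$. As $p\ge4$, this gives $c_K(V)=c_K(V\setminus t)=0$. By Lemma 2, every mixture for $(G,K)$ has an event of probability $1/2$ on which

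$$
c_X(S)=c_K(S)\qquad\text{for all } S\ni t. \tag{A.1}
$$

It suffices to show that $X\equiv K$ on this event. We note that, by (A.1), no four-node set containing $t$ has a cap in $X$.

*(a)* By (A.1), $z$ is adjacent to all other nodes, and no triple containing $z$ has a cap. Thus the other nodes are pairwise nonadjacent, and there is no v-structure at $z$. Hence $X\equiv\mathrm{Star}(z)$.

*(b)* The node $z$ is adjacent to all other nodes by (A.1), and so is $w$ by Proposition 1(2). Let $b,b'$ be distinct nodes outside $\{z,w\}$. Since $c_X(zbb')=0$, they are nonadjacent and are not both parents of $z$.

Suppose that $b\to w\leftarrow b'$. If $z\to w$, then $w$ is the cap of $zwbb'$. If $w\to z$, then acyclicity forces $b\to z\leftarrow b'$. Both are impossible. Hence $X$ has the skeleton of $K$ and no v-structure, so $X\equiv K$.

*(c)* The nodes $w$ and $a$ are nonadjacent in $X$. This follows from (A.1) if $t=w$, and from Proposition 1(2) if $t=z$. In both cases, (A.1) applies to every set containing $w$ and $z$. In particular, $c_X(wza)=1$, so $w\to z\leftarrow a$.

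Let $b\notin\{z,w,a\}$. The set $wzb$ has a cap in $X$. This cap is not $w$, because $w\to z$. It is not $z$, because $z$ would then be the cap of $wzab$. Hence it is $b$, and $X$ contains all arcs of $K$.

Any further arc must join $a$ to such a node $b$, or join two such nodes. Since $a\to z\to b$, it cannot point to $a$. It would therefore give some $b$ a third parent in addition to $z$ and $w$. This would create a four-node set containing $t$ with a cap. Thus $X=K$.

Finally, consider two pyramids with apexes $z$ and $w$. If $z=w$, use (a). Otherwise, suppose that some $a\ne w$ is nonadjacent to $w$ in the first pyramid. Then $a\ne z$, and by (c) both pyramids are neighbors of $\mathrm{Hook}(z,w,a)$. The symmetric case uses $\mathrm{Hook}(w,z,a)$. If neither case occurs, then (b) shows that both are neighbors of $\mathrm{Book}(z,w)\equiv\mathrm{Book}(w,z)$. ∎

**Proof of Theorem 1.** For $p\ge4$, the upper bound follows from Propositions 2 and 3. For $p=3$, the pyramids are the three v-structures. By Lemma 4, each is a neighbor of the complete class, so the bound holds again. For $p\le2$ there are at most two classes.

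Let $p\ge6$, and let the skeleton of $G$ consist of two disjoint triangles and $p-6$ isolated nodes. Suppose that $G$ is within distance three of the empty graph. Then there are DAGs $A$ and $B$, at distance at most one from each other, such that $A$ is within distance one of $G$ and $B$ is within distance one of the empty graph. By Lemma 5(2), we may choose them so that:

- $A$ differs in at most one parent set from an acyclic orientation of the skeleton of $G$;
- all nodes of $B$, except possibly one node $z$, are sources.

An acyclic triangle has two nonsources. Thus $A$ has at least three nonsources, while $B$ has at most one. By (1.2), they are not equivalent, so they are neighbors.

Choose a triangle that does not contain $z$. At least one of its two nonsources, say $v$, has kept its parent set $Q$ in $A$. The set $Q$ is nonempty and lies in this triangle. Form $A'$ from $A$ by removing all parents of $v$. Form $B'$ from $B$ by giving $v$ the parent set $Q$.

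The graph $A'$ is acyclic. So is $B'$, since every node of $Q$ is a source in it. By (1.1), a fair choice between $A'$ and $B'$ is a mixture for $(A,B)$. However, $B'$ has exactly one more nonsource than $B$, and hence at most two. By (1.2), it is equivalent to neither $A$ nor $B$. This contradicts Proposition 1(1). ∎

### A.3. Proof of Theorem 2

The upper bound requires three lemmas. The first one frees two nodes, which will be used to create v-structures.

**Lemma 6.** *From every vertex of $\mathrm{CIM}_{p,d}$, at most four moves within this polytope lead to a DAG with two isolated nodes.*

**Proof.** Let $z$ be the last node in a topological order, and let $P$ be its parent set. If $|P|\le1$, Lemma 4 isolates $z$ in at most one move.

Let $|P|\ge2$. If $P$ has a cap $y$, first delete one arc from $P\setminus y$ to $y$. As in the proof of Proposition 2, $P$ then has no cap. Now delete all arcs into $z$. This changes the imset only on sets $S$ with $z\in S\subseteq P\cup z$. By Lemma 2 with $T=P\cup z$ and Proposition 1, it is a single move.

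We have isolated $z$ in at most two moves, using only deletions. The second to last node is now a sink, and we repeat the procedure for it. ∎

Fix a DAG $G_0$ with at most $d$ parents per node and with two isolated nodes $m_0,m_1$. We choose a rooted tree on the remaining nodes. To distinguish it from the DAGs, we call the nodes immediately below $v$ its *successors*, and the node immediately above $v$ its *predecessor* $q(v)$.

- If $d\ge3$, take a $(d-1)$-ary tree, filled level by level.
- If $d=2$, take a maximal collection of disjoint pairs that are nonadjacent in $G_0$. The uncovered nodes form a clique, so there are at most three. If there are none, discard one pair. Arrange the uncovered nodes in a path starting at the root. Below its last node, fill a binary tree level by level, using one pair as the successors of each internal node.

Let $r$ be the root and $h$ the largest depth. In the first case, $h\le1+\log p/\log(d-1)$ and $(d-1)^2\ge d$. In the second, $h\le2+\log_2p$. In both cases,

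$$
h\le1+2\log p/\log d. \tag{A.2}
$$

For a tree node $v$, put $m(v)=m_0$ if its depth is even and $m(v)=m_1$ otherwise. We define two parent sets for $v$.

- $P^{\mathrm{out}}(v)=\{q(v),m(v)\}$ for $v\ne r$, and $P^{\mathrm{out}}(r)=\emptyset$.
- $P^{\mathrm{in}}(v)$ consists of the successors of $v$, together with $m(v)$ if their number is between $1$ and $d-1$.

For $0\le j\le h$, let $O_j$ be the DAG in which each tree node $v$ of depth at most $j$ has parent set $P^{\mathrm{out}}(v)$, and all other nodes are sources. Define $I_j$ in the same way from $P^{\mathrm{in}}$. Tree arcs point away from the root in $O_j$ and toward the root in $I_j$, and $O_0$ is empty.

Let $\Phi$ be the face of $\mathrm{CIM}_p$ defined by

$$
c(S)=0\quad\text{whenever}\quad c_{G_0}(S)=c_{I_h}(S)=c_{O_h}(S)=0. \tag{A.3}
$$

We say that a DAG lies in $\Phi$ if its imset does. This face is contained in $\mathrm{CIM}_{p,d}$, and it contains $G_0$ and all $I_j$ and $O_j$. The skeleton of each DAG in $\Phi$ is contained in the union $\Gamma$ of the skeletons of $G_0$, $I_h$ and $O_h$.

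Every nonempty $P^{\mathrm{in}}(v)$ or $P^{\mathrm{out}}(v)$ is loose in $\Gamma$. Indeed, $m(v)$ is adjacent only to tree nodes whose depth has the same parity as that of $v$. The only such sets without $m(v)$ are the nonadjacent pairs chosen for $d=2$.

We will use the following standard fact. A vertex that does not optimize a linear function over a polytope has a neighbor in that polytope with a strictly better value.

**Lemma 7.** *Let $(D,D')$ be a pair of consecutive DAGs in the sequence*

$$
O_0,\ I_0,\ O_1,\ I_1,\ \dots,\ I_{h-1},\ O_h .
$$

*If $G\in\Phi$ contains all arcs of $D$, then $G$ or a neighbor of $G$ in $\Phi$ contains all arcs of $D'$.*

**Proof.** Put $R=P^{\mathrm{in}}(r)\cup r$. By Lemma 3, a DAG in $\Phi$ contains $I_0$ if and only if its coordinate $c(R)$ equals one. Applying the standard fact to this coordinate proves the lemma for $(O_0,I_0)$.

In the remaining cases, the pair consists of $I_j$ and $O_k$, where $k\in\{j,j+1\}$ and $k\ge1$. Each tree arc between nodes of depth at most $k$ occurs in $G$ and in $D'$, with opposite directions. In particular, $c_G(R)\ne c_{D'}(R)$.

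Let $F\subseteq\Phi$ be the smallest face containing $c_G$ and $c_{D'}$. Take a mixture $X$ that gives positive probability to every vertex of $F$. Define the events

$$
A_v=\{P^{\mathrm{in}}(v)\subseteq\mathrm{pa}_X(v)\},\qquad B_x=\{P^{\mathrm{out}}(x)\subseteq\mathrm{pa}_X(x)\},
$$

where $v$ is a nonleaf of depth at most $j$, and $x$ has depth between $1$ and $k$.

*The events $A_{q(x)}$ and $B_x$ are complementary.* They require opposite directions of the arc between $x$ and $q(x)$, so they are disjoint. One of the two inclusions holds in $G$, and the other holds in $D'$. By (2.1), each event has probability $1/2$.

*For a nonleaf $v$ of depth between $1$ and $j$, the events $A_v$ and $B_v$ are complementary, with one possible exception.* The set $Q=P^{\mathrm{in}}(v)\cup P^{\mathrm{out}}(v)$ is loose and is not contained in $\mathrm{pa}_{D'}(v)$. If it is not contained in $\mathrm{pa}_G(v)$ either, then (2.1) shows that $A_v$ and $B_v$ are disjoint. Each has probability at least $1/2$, so they are complementary.

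The exception is the case $Q\subseteq\mathrm{pa}_G(v)$. It cannot occur if $D=I_j$, because then $v\to q(v)$ in $G$. It cannot occur if $D=O_j$ and $v$ has depth less than $j$, because then $v$ points to its successors in $G$. Hence $D'=I_j$ and $v$ has depth $j=k$. In this case $A_v$ has probability one, by (2.1).

Induction on the depth now shows that every $B_x$ is the complement of $A_r$, and that every $A_v$ contains $A_r$. Thus $X$ contains $I_j$ on $A_r$, and contains $O_k$ on its complement. Since $A_r=\{c_X(R)=1\}$, every outcome with $c_X(R)=c_{D'}(R)$ contains $D'$.

By the standard fact, $G$ has a neighbor in $F$ with this value of $c(R)$. This neighbor is represented by an outcome of $X$, which proves the lemma. ∎

**Lemma 8.** *If $G\in\Phi$ contains all arcs of $O_h$, then it has at most one further arc.*

**Proof.** Let $v\ne r$ be a tree node, and put $S=\mathrm{pa}_G(v)\cup v$. This set contains $v$, $q(v)$ and $m(v)$. It has no cap in $G_0$, where $m(v)$ is isolated. By (A.3), it has a cap $y$ in $I_h$ or in $O_h$.

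In that DAG, $m(v)$ is a parent of $y$. Hence $y$ is a tree node whose depth has the same parity as that of $v$. All tree nodes that are parents of $y$ have the opposite parity, so $y=v$. Since $q(v)\notin P^{\mathrm{in}}(v)$, the DAG in question is $O_h$. Therefore $\mathrm{pa}_G(v)=P^{\mathrm{out}}(v)$.

Any further arc must point to $r$, $m_0$ or $m_1$. An arc from a tree node to $r$ would close a directed cycle. The only adjacencies of $m_0$ and $m_1$ in $\Gamma$ are of the form $\{v,m(v)\}$, and those with $v\ne r$ are already used by $O_h$. Only an arc between $r$ and $m(r)$ remains possible. ∎

**Proof of Theorem 2.** Every DAG in $\Phi$ contains the empty graph $O_0$. By Lemmas 7, 8 and 4, it can be joined to $O_h$ by at most $2h+1$ moves within $\mathrm{CIM}_{p,d}$. This applies both to $G_0$ and to the empty graph.

Together with Lemma 6, this puts every class within distance $4+2(2h+1)$ of the empty graph, for some $h$ satisfying (A.2). This distance is at most $10+8\log p/\log d$, and the upper bound follows from the triangle inequality.

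For the lower bound, let $N(G)$ be the number of nonisolated nodes of $G$, and put $M(G)=\max\{1,N(G)\}$. Let $H$ be a neighbor of $G$ in $\mathrm{CIM}_{p,d}$, and let $C$ be the component given by Lemma 5(1). If $|C|\ge2$, then

$$
N(H)\le N(G)+d|C|\le(d+1)M(G).
$$

If $|C|=1$, then $N(H)\le N(G)+d+1\le(d+1)M(G)$, because $N(G)$ is either zero or at least two. Thus $M(H)\le(d+1)M(G)$ in both cases.

The empty graph has $M=1$, and a directed path through all nodes has $M=p$. Their distance is therefore at least $\log p/\log(d+1)$. ∎

### A.4. Proof of Theorem 3

We reduce from 3-SAT. Let $\varphi$ be a formula in the variables $y_1,\dots,y_n$, with three distinct variables in each clause. Put $J=\{s,t,1,\dots,n\}$. We forbid the following partial assignments of $\alpha\in\{0,1\}^J$, which we call *patterns*. Here $\epsilon$ ranges over $\{0,1\}$, and $\oplus$ denotes addition modulo two.

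- For each $i\le n$: $\alpha_s=\alpha_t=\epsilon$ and $\alpha_i=1-\epsilon$.
- For each clause: $\alpha_s=\epsilon$, $\alpha_t=1-\epsilon$, and $\alpha_i=\epsilon\oplus\eta_i$ for its three variables, where $\eta$ is the assignment that falsifies the clause.

Call $\alpha$ *allowed* if it contains no pattern. The two constant assignments are allowed, and the set of allowed assignments is closed under complementation. An allowed assignment with $\alpha_s=\alpha_t$ is constant. An assignment with $\alpha_s\ne\alpha_t$ is allowed exactly when $y_i=\alpha_i\oplus\alpha_s$ satisfies $\varphi$. Hence a nonconstant allowed assignment exists if and only if $\varphi$ is satisfiable.

Number the patterns $0,\dots,L-1$. For every $\alpha$, we construct a directed graph $D_\alpha$ on a common node set.

1. For each $j\in J$, take an undirected cycle with nodes numbered $0,\dots,4L-1$, called *ring $j$*. Direct each of its links toward the endpoint whose number has parity $\alpha_j$.
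2. If pattern $k$ assigns the value $\epsilon$ to $j$, designate node $4k+1-\epsilon$ of ring $j$ as a *port* of this pattern. The port is *active* if $\alpha_j=\epsilon$, that is, if both ring arcs point away from it. No two ports are consecutive on a ring.
3. Arrange the ports of each pattern in a fixed cyclic order. There are at least three of them, and they lie on different rings. For each port $v$, let $v^-$ be the preceding port, and create a new node $v^*$. If $v$ is active, add the arcs $v^-\to v\leftarrow v^*$.

The construction takes polynomial time. Each node has at most two parents and at most five adjacent nodes.

Every node that is not a port is a source or a sink. A directed cycle can therefore use only arcs of the form $v^-\to v$, and one exists exactly when all ports of some pattern are active. Thus $D_\alpha$ is a DAG if and only if $\alpha$ is allowed. Let $G$ and $H$ be the DAGs of the two constant assignments.

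**Lemma 9.** *The DAGs $G$ and $H$ are neighbors if and only if $\varphi$ is unsatisfiable.*

**Proof.** Different allowed assignments give different v-structures on the rings, and hence nonequivalent DAGs.

Suppose that a nonconstant $\alpha$ is allowed. The parent set of a node on ring $j$ depends only on $\alpha_j$, and the nodes $v^*$ have no parents. By (1.1), a fair choice between $D_\alpha$ and $D_{1-\alpha}$ is a mixture for $(G,H)$. Hence $G$ and $H$ are not neighbors.

For the converse, we show that every outcome of a mixture $X$ has the form $D_\alpha$. Let $\Gamma$ be the union of the skeletons of $G$ and $H$. For a ring node $u$, the set $Q(u)$ of the two nodes next to it on its ring is loose in $\Gamma$. By (2.1), the event $\{Q(u)\subseteq\mathrm{pa}_X(u)\}$ has probability $1/2$.

The events of consecutive ring nodes are disjoint, and hence complementary. So each ring has one of its two alternating orientations in $X$. These orientations define a random assignment $\alpha$.

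For a port $v$, the set $\{v^-,v^*\}$ is also loose. By (2.1), the event $\{v^-\to v\leftarrow v^*\}$ has probability $1/2$. Applying (2.1) to $Q(v)\cup\{v^-,v^*\}$ shows that this event is disjoint from $\{Q(v)\subseteq\mathrm{pa}_X(v)\}$. It therefore occurs exactly when $v$ is active under $\alpha$.

Each of the pairs $\{v^-,v\}$ and $\{v^*,v\}$ is adjacent in exactly one of $G$ and $H$, and so is adjacent in $X$ with probability $1/2$. Hence both pairs are nonadjacent when $v$ is inactive. We have accounted for every adjacency of $\Gamma$, so $X=D_\alpha$.

Since $X$ is acyclic, $\alpha$ is allowed. If $\varphi$ is unsatisfiable, then $X\in\{G,H\}$, and Proposition 1(1) shows that $G$ and $H$ are neighbors. ∎

**Proof of Theorem 3.** Lemma 9 proves coNP-hardness. It remains to give short certificates that two DAGs in $\mathrm{CIM}_{p,d}$ are not neighbors. Equivalence can be checked by Lemma 1, so assume that $G\not\equiv H$.

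Every mixture lies in $\mathrm{CIM}_{p,d}$. Its probabilities are thus the nonnegative solutions of $O(p^{d+1})$ linear equations, with zero-one coefficients and half-integer right-hand sides. Maximize the total probability of the DAGs equivalent to neither $G$ nor $H$. By Proposition 1(1), the maximum is positive exactly when $G$ and $H$ are not neighbors.

A basic optimal solution uses $O(p^{d+1})$ DAGs, and by Cramer's rule its weights are rational numbers of polynomial length. For fixed $d$, this list is a certificate that can be checked in polynomial time. ∎

## References

[1] Chickering, D. M. (2002). Optimal structure identification with greedy search. *J. Mach. Learn. Res.* **3** 507–554.

[2] Coons, J. I., Hollering, B. and Chakrabarty Paul, N. (2026). Polyhedral geometry of degree-bounded characteristic imset polytopes. arXiv:2611.09633.

[3] Cussens, J., Haws, D. and Studený, M. (2017). Polyhedral aspects of score equivalence in Bayesian network structure learning. *Math. Program.* **164** 285–324.

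[4] Hemmecke, R., Lindner, S. and Studený, M. (2012). Characteristic imsets for learning Bayesian network structure. *Internat. J. Approx. Reason.* **53**.

[5] Linusson, S., Restadh, P. and Solus, L. (2022). On the edges of characteristic imset polytopes. arXiv:2209.07579.

[6] Linusson, S., Restadh, P. and Solus, L. (2023). Greedy causal discovery is geometric. *SIAM J. Discrete Math.* **37**.

[7] Padberg, M. W. and Rao, M. R. (1974). The travelling salesman problem and a class of polyhedra of diameter two. *Math. Program.* **7** 32–45.

[8] Papadimitriou, C. H. (1978). The adjacency relation on the traveling salesman polytope is NP-complete. *Math. Program.* **14** 312–324.

[9] Restadh, P. (2023). Diameters of the characteristic imset polytopes. arXiv:2302.03647.

[10] Rispoli, F. J. and Cosares, S. (1998). A bound of 4 for the diameter of the symmetric traveling salesman polytope. *SIAM J. Discrete Math.* **11**.

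[11] Studený, M., Hemmecke, R. and Lindner, S. (2010). Characteristic imset: A simple algebraic representative of a Bayesian network structure. In *Proceedings of the Fifth European Workshop on Probabilistic Graphical Models*.

[12] Studený, M. and Vomlel, J. (2011). On open questions in the geometric approach to structural learning Bayesian nets. *Internat. J. Approx. Reason.* **52**.

[13] Studený, M., Vomlel, J. and Hemmecke, R. (2010). A geometric view on learning Bayesian network structures. *Internat. J. Approx. Reason.* **51**.

[14] Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*.

[15] Xi, J. and Yoshida, R. (2015). The characteristic imset polytope of Bayesian networks with ordered nodes. *SIAM J. Discrete Math.* **29**.
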